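# The Worst-Case Convergence Time for Distributed Binary Consensus with Abstentions on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four-state majority algorithm of Bénézit et al. on a connected network of $N$ nodes whose edges are activated at arbitrary Poisson rates. Each node votes *"yes"*, votes *"no"*, or abstains. We determine the expected convergence time from the worst initial state that has a majority. Up to universal constants, it is the time by which two independent random walks with uniform starting points have met with probability $1-1/(8N)$. When each node calls a random neighbor at rate 1, this is $\Theta((t_{\rm rel}+\bar M)\log N)$ on every graph, where $t_{\rm rel}$ is the relaxation time and $\bar M$ is the mean meeting time. We also show that a semidefinite program gives activation rates that are optimal up to a constant factor. The lower bounds use initial states with abstentions.

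## I. Introduction

In distributed binary voting, the nodes of a network must find the majority of their votes through pairwise exchanges. The algorithm of Bénézit, Thiran and Vetterli [1] does this without error on every connected graph. It uses four states per node, and three do not suffice [2]. This suits simple sensors that must agree on whether an event has occurred. Before deploying such sensors, one wants to know how long the decision will take on the network at hand.

The known general answers are upper bounds. Shang, Cuff, Kulkarni and Hui [3] treated opinions as random walkers and obtained $O(N^4\log N)$ clock ticks. Their method gives $O(\mathcal M\log N)$, where $\mathcal M$ is the largest expected meeting time, and it later yielded $O(N^3\log N)$ ticks [4]. Draief and Vojnović [5] proved a spectral bound and examined its tightness on several families of graphs. Etesami and Başar [6] studied quantized consensus under uniform edge selection. Rybicki et al. [7] gave a bound in terms of the relaxation time and the voting margin. They also proved lower bounds for all protocols, based on the time needed to spread information, but these can be far below the running time of the four-state algorithm.

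The upper bounds carry a factor $\log N$ that comes from a union bound, and it is not evident when this factor is real. For the cover time of a random walk, the corresponding factor is needed on some graphs and not on others. For coalescing walks, the hitting time bound holds without it [8].

In this paper we prove matching upper and lower bounds for every connected network and every choice of edge rates. The worst case is taken over all initial states with a majority. This includes states in which sensors without an observation start with weak opinions, as proposed at the end of [3]. If every node is required to vote, we claim only the upper bounds. In the clock model of [3], the answer contains the factor $\log N$ on every graph. For general rates it need not.

The main difficulty is the quantity $CT(\mathcal G)$ of [3], the time for one opinion to meet all the others. The independence suggested by the union bound can fail completely: on a path, an opinion that has visited both ends has met everyone. We show that such shortcuts gain only a constant factor when walks relax much faster than they meet. When relaxation is slow, the annihilation of opposite votes supplies the lower bound instead.

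Several tools are borrowed. Separating fast from slow meeting appears in Oliveira's work on the exclusion process [9]. We also use the logarithmic transform of Nash [10], weak Poincaré inequalities [11], and a linear test statistic in the spirit of Wilson [12]. Survival among infinitely many moving traps on $\mathbb Z^d$ is studied in [13].

Section II states the problem. Section III proves the bounds, Section IV evaluates them on particular networks, and Section V concludes.

## II. Problem Statement

A network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N\ge2$ nodes. Each edge $\{x,y\}$ is activated by an independent Poisson process of rate $w_{xy}=w_{yx}>0$. We set $w_{xy}=0$ for all other pairs.

Equal rates give the scheduler of population protocols. The model of [3], in which each node calls a random neighbor at rate 1, has the *node-clock rates*
$$w^\circ_{xy}=\frac1{\deg x}+\frac1{\deg y}.$$
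These sum to $N$, so in that model an expected time is converted to an expected number of clock ticks by multiplying by $N$.

Each node holds a strong opinion $S^\pm$ or a weak opinion $W^\pm$. A voter starts with a strong opinion and an abstainer with a weak one. When an edge is activated, the opinions at its ends *meet*. They exchange places and are updated as follows.

1. If they are $S^+$ and $S^-$, both become weak and keep their signs.
2. If exactly one is strong, the weak one takes its sign.
3. Otherwise neither changes.

These are the rules of [1], [3], written for the moving opinions. The trajectories of the opinions depend only on the clocks. The *margin* $|S^+|-|S^-|$ is conserved.

**Definition 1 (Convergence Time).** The algorithm has converged when all opinions have the same sign. Let $T(\mathcal G)$ be the maximum of the expected convergence time over all initial states in $\{S^+,S^-,W^+,W^-\}^{\mathcal V}$ with nonzero margin.

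## III. Matching Bounds on the Convergence Time for Distributed Binary Consensus

A *walk* is the Markov chain that jumps from $x$ to $y$ at rate $w_{xy}$. Its stationary distribution is uniform. Let $\tau\ge0$ be the first time at which two independent walks occupy the same node.

**Definition 2 (Meeting Quantile).** $Q(\mathcal G)$ is the time $t$ at which $\Pr(\tau>t)=1/(8N)$, when the starting nodes are independent and uniform.

**Theorem 1.** *There is a universal constant $c>0$ such that, for every connected network and all edge rates, the worst-case convergence time with abstentions allowed satisfies*
$$c\,Q(\mathcal G)\le T(\mathcal G)\le 80\,Q(\mathcal G).$$
*The order remains $Q(\mathcal G)$ if the abstainers receive independent, uniformly random weak opinions.*

### A. Definition and Notation

We write $\langle f\rangle$ for the average of a function and $\|f\|^2=\langle f^2\rangle$. Variances and densities of sets also refer to the uniform distribution. The walk has generator $L$, transition matrix $P_t=(p_t(x,y))$, and energy
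$$\mathcal D(f)=-\langle fLf\rangle=\frac1N\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2 .$$
For two independent walks we write $L_2$ and $\mathcal D_2$. Put
$$\psi_t(x,y)=\Pr\nolimits_{x,y}(\tau>t),\qquad d_t(x)=\sum_y\left|p_t(x,y)-\tfrac1N\right|.$$
Let $\psi_t(x)$ be the average of $\psi_t(x,y)$ over $y$. Let $\psi(t)$ and $d(t)$ be the averages of $\psi_t(x)$ and $d_t(x)$ over $x$. Thus $\psi(Q)=1/(8N)$.

As in [3], $CT(\mathcal G)$ is the expected time for one opinion to meet all the others, maximized over its starting node. The initial state with one $S^+$ and all other opinions $W^-$ shows that
$$CT\le T. \tag{1}$$
All constants are universal, and "$N$ large" means larger than a universal constant. We fix
$$\delta=10^{-5},\qquad \kappa=10^{-3},\qquad \zeta=20N^{-1/12}.$$

### B. Opinions and Independent Walks

**Lemma 1.**

(a) *$\psi_t(x,y)\le\psi_t(x)+\psi_t(y)$ and $d_t(x)\le2\psi_t(x)$.*

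(b) *The probability that the opinions started at $x\ne y$ have not met by time $t$ lies between $\psi_t(x,y)$ and $\sqrt{\psi_t(x,y)}$.*

(c) *$\psi(s+2t)\le\psi(s)\psi(t)+d(t)$.*

(d) *The function $k(x,y)=\mathbb E_{x,y}e^{-\tau}$ satisfies $\langle k(x,\cdot)\rangle^2\le\langle k\rangle$ for every $x$.*

*Proof.* (a) Run coalescing walks from all nodes. If the walks from $x$ and $y$ are still apart, one of them is apart from the walk from $z$. Averaging over $z$ gives the first inequality. The second is the coupling inequality.

(b) Let $(X,Y)$ move as two walks, except that jumps onto each other are suppressed. Two opinions follow this chain until they meet, which happens at rate $w_{XY}$. For independent walks the rate is $2w_{XY}$, as in the coupling of [3]. With $I=\int_0^t w_{X_sY_s}\,ds$, the two probabilities of not meeting are $\mathbb Ee^{-I}$ and $\mathbb Ee^{-2I}$. Apply Cauchy–Schwarz.

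(c) Suppose the walks are at $(x,y)$ at time $s$. At time $s+t$ their law is within $(d_t(x)+d_t(y))/2$ of uniform in total variation. They therefore avoid each other during $[s+t,s+2t]$ with probability at most $\psi(t)+(d_t(x)+d_t(y))/2$. Multiply by $\mathbf 1\{\tau>s\}$ and take expectations.

(d) Stop the coalescing walks at an independent exponential time of mean 1, and partition the starting nodes into the classes that have coalesced. Then $\langle k(x,\cdot)\rangle$ is the expected density of the class of $x$, while $\langle k\rangle$ is the expected sum of the squared densities of all classes. Jensen's inequality gives the claim. ∎

**Lemma 2.** *Suppose $\|f\|^2\le a\mathcal D(f)+b$ for all $[0,1]$-valued $f$ vanishing on a set $A$, where $a>0$ and $b\ge0$. Then the stationary walk avoids $A$ during $[0,t]$ with probability at most $e^{-t/a}+b$. The same holds on $\mathcal V^2$ with $\mathcal D_2$.*

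*Proof.* Let $f_s(x)$ be the probability that the walk from $x$ avoids $A$ during $[0,s]$. Then
$$\frac d{ds}\|f_s\|^2=-2\mathcal D(f_s)\le-\frac2a(\|f_s\|^2-b).$$
By reversibility, the probability to be bounded is $\|f_{t/2}\|^2$. ∎

### C. Meeting Time of All Pairs

**Theorem 2.** *The expected time until every pair of opinions has met is at most $40Q$. Consequently $T\le80Q$.*

*Proof.* Since $\sum_x\psi_Q(x)=1/8$, Lemma 1(a) gives
$$\max_{x,y}\psi_Q(x,y)\le 1/8. \tag{2}$$
Put $s=3Q$ and $a=8^{-3}$. The Markov property gives $\sum_x\psi_s(x)\le a$. Hence $B=\{x:\psi_s(x)>\sqrt{a/N}\}$ has at most $\sqrt{aN}$ nodes.

Observe the opinions at the ten times $0,s,\dots,9s$. The expected number of opinions that are in $B$ at both of two given observations is at most
$$\frac{|B|^2}N+\frac12\sum_xd_s(x)\le2a.$$
So, except with probability $90a$, no opinion is observed in $B$ twice. Every pair then has at least eight observations at which both members are outside $B$.

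After such an observation, the pair fails to meet within time $s$ with conditional probability at most $(4a/N)^{1/4}$, by Lemma 1(a) and (b). The probability that some pair fails eight times is at most $\frac12N^2(4a/N)^2=8a^2$. As $90a+8a^2<1/4$, all pairs meet within time $30Q$ with probability at least $3/4$. Repeating this gives expected time at most $40Q$.

Once all pairs have met, only strong opinions of the majority sign remain. Once all pairs have met again, every weak opinion has that sign. ∎

### D. Meeting Time of One Opinion with All the Others

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $N$ be large and $R>0$. Suppose that*
$$\operatorname{Var}f\le R\,\mathcal D(f)+\zeta\quad\text{for all }f:\mathcal V\to[0,1], \tag{3}$$
*and that, from independent uniform starting nodes,*
$$\mathbb E\,e^{-\tau/R}\le\delta^2. \tag{4}$$
*Then $CT\ge c_0R\log N$.*

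We follow the density of opinions that have not met a marked opinion, conditionally on its path. The aim is to show that the logarithm of this density falls at a bounded average rate. At most positions of the marked opinion, the survivors quickly refill the regions it has cleared. While it stays at the exceptional positions, a fixed cutoff function protects most of the network.

Start the marked opinion at a uniform node, and let $Z_t$ be its position. Let $X$ be an independent stationary walk. For $f:\mathcal V\to[0,1]$, the *solution from $f$ at time $s$* is
$$u_t(x)=N\,\mathbb E\big[f(X_s);\ X_t=x,\ X\ne Z\text{ throughout }[s,t]\ \big|\ Z\big].$$
It vanishes at $Z_t$ and satisfies $\partial_tu=Lu$ elsewhere. When $Z$ jumps to $y$, the value $u(y)$ is reset to zero. Solutions take values in $[0,1]$, have nonincreasing averages, and are linear and monotone in $f$. We write $v$ for the solution from $1$ at time $0$.

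The *swept fraction* of $[s,t]$ is the conditional probability, given $Z$, that $X$ meets $Z$ during $[s,t]$. It increases with the interval, equals $1/N$ when $t=s$, and has jumps of size at most $1/N$. It is an upper bound for $\langle f\rangle-\langle u_t\rangle$.

**Lemma 3.** *On any network, given $Z$, some opinion has not met the marked one by time $t$ with probability at least $n_t/(1+n_t)$, where $n_t=N\langle v_t\rangle$.*

*Proof.* Let $I_t(x)$ indicate that $x$ holds such an opinion. Given $Z$, the edges not incident to its current position still have independent Poisson clocks, which exchange the values of $I$. A jump of $Z$ to $y$ sets $I(y)$ to zero. The conditional mean $\bar I$ thus obeys the equation for $v$ without the loss term $-w_{xZ}v(x)$. Hence $\bar I\ge v$.

The indicators are negatively correlated, by the usual calculation for symmetric exclusion [14]. Indeed, between jumps of $Z$, the covariances at pairs $x\neq y$ evolve under the two-particle generator with the source term $-w_{xy}(\bar I(x)-\bar I(y))^2\le0$. They start at zero, and a jump only resets some of them to zero.

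So the variance of $\sum_xI_t(x)$ is at most its mean, and the second moment inequality finishes the proof. ∎

For the rest of this subsection assume (3) and (4), and rescale time so that $R=1$. Put $\phi=1-k$ and $\phi_z=\phi(z,\cdot)$. The function $\phi$ vanishes on the diagonal, and $L_2\phi=-k$ off it. With Lemma 1(d), this gives
$$\mathcal D_2(\phi)=\langle\phi k\rangle\le\delta^2,\qquad \langle1-\phi_z\rangle\le\delta\ \text{ for all }z. \tag{5}$$
By Markov's inequality, $\Gamma=\{z:\mathcal D(\phi_z)\le\delta\}$ has density at least $1-\delta$.

For a solution $u$ and a parameter $\Lambda>0$, define its transform
$$g=\Lambda^{-1}\log\big(1+(e^\Lambda-1)u\big)\in[0,1].$$
It vanishes at $Z_t$, and for $x\ne Z_t$,
$$\partial_tg(x)=\Lambda^{-1}\sum_yw_{xy}\big(e^{\Lambda(g(y)-g(x))}-1\big). \tag{6}$$

**Lemma 4.** *For large $N$ the following hold.*

(a) *Over any interval, $\langle g\rangle$ falls by at most the swept fraction.*

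(b) *If $\chi:\mathcal V\to[0,1]$ vanishes at $Z$ throughout $[s,t)$, then*
$$\langle g_s\rangle-\langle g_t\rangle\le\langle1-\chi^2\rangle+(t-s)\mathcal D(\chi)/\Lambda+1/N.$$

(c) *The $[0,1]$-valued process $\langle\phi_{Z_t}g_t\rangle$ has drift at least*
$$-\delta+\Lambda\delta\,\mathbf 1\{Z_t\in\Gamma,\ \operatorname{Var}(\phi_{Z_t}g_t)>5\delta\}.$$

*Proof.* (a) By (6), $\partial_tg\ge Lg$ away from $Z_t$. So $g$ dominates the solution from $g_s$ at time $s$.

(b) Write $b=\Lambda(g(y)-g(x))$. The edge $\{x,y\}$ contributes to $\partial_t\langle\chi^2g\rangle$ the amount
$$\frac{w_{xy}}{\Lambda N}\Big[\chi(x)^2(e^b-1)+\chi(y)^2(e^{-b}-1)\Big]\ge-\frac{w_{xy}}{\Lambda N}(\chi(x)-\chi(y))^2,$$
by the arithmetic–geometric mean inequality. Jumps before time $t$ do not change $\langle\chi^2g\rangle$, and a jump at time $t$ costs at most $1/N$.

(c) Let $z=Z_t$. A jump to $y$ changes the process by $\langle(\phi_y-\phi_z)g\rangle$. The reset of $g(y)$ has no further effect, because $\phi(y,y)=0$.

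Split (6) into $Lg$ and a remainder. The jumps and the term $Lg$ together contribute
$$\langle (L_2\phi)(z,\cdot)\,g\rangle=-\langle k(z,\cdot)g\rangle\ge-\delta,$$
where we used $g(z)=0$. Since $e^b-1-b\ge0$ and $e^b+e^{-b}-2\ge b^2$, the remainder contributes at least $\Lambda W$, where
$$W=\frac1N\sum_{\{x,y\}}w_{xy}\min(\phi_z(x),\phi_z(y))\,(g(x)-g(y))^2 .$$
Bounding each edge difference of the product gives $\mathcal D(\phi_zg)\le2W+2\mathcal D(\phi_z)$. If $z\in\Gamma$ and $\operatorname{Var}(\phi_zg)>5\delta$, then (3) gives $2W\ge3\delta-\zeta\ge2\delta$. ∎

Let $j\ge j_0$ be an integer, where $j_0$ is a sufficiently large universal constant, and set
$$r=j^{-2},\qquad\theta=j^{-4},\qquad\Lambda=j^6.$$

**Definition 3 (Trial).** A *trial* begun at time $s$ ends as soon as one of the following holds: $Z$ has spent time $\theta$ in $\Gamma$ since $s$; time $r$ has elapsed; or the swept fraction since $s$ is at least $\kappa$. It is *complete* if the first condition holds at its end.

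A trial sweeps a fraction at most $\kappa+1/N$. Let $H$ be the set of starting nodes from which a trial is complete with probability at least $1-1/j$. Let $\chi(x)$ be the probability that the walk from $x$ stays in $H$ during $[0,\theta]$. In particular, $\chi$ vanishes outside $H$.

**Lemma 5.** *$\mathcal D(\chi)\le1/\theta$ and $\langle1-\chi\rangle\le\delta+3/j$.*

*Proof.* We have $\chi=e^{\theta L_H}\mathbf 1_H$, where $L_H$ generates the walk killed outside $H$. The first bound follows from the spectral theorem and $be^{-2\theta b}\le1/\theta$ for $b\geq 0$.

Let $E$ be the event that $Z_0\in\Gamma$ and $Z$ visits $\mathcal V\setminus H$ during $[0,\theta]$. Then $\langle1-\chi\rangle\le\delta+\Pr(E)$. On $E$, begin a trial at the first such visit. With conditional probability at least $1/j$ it is incomplete, and then one of two events occurs:

- $E_1$: the swept fraction of $[0,2r]$ is at least $\kappa$;
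- $E_2$: $Z_0\in\Gamma$, and $Z$ spends time at most $2\theta$ in $\Gamma$ during $[0,r]$.

To bound $\Pr(E_1)$, consider $\langle\phi_{Z_t}v_t\rangle$. It starts at $1-\delta$ or more, and has drift at least $-\delta$ by the computation in Lemma 4(c). By stationarity, its martingale part at time $2r$ has variance at most
$$\frac{2r}N\sum_{z,y}w_{zy}\|\phi_y-\phi_z\|^2=2r\,\mathcal D_2(\phi)\le2r\delta^2.$$
On $E_1$ the process ends at $1-\kappa$ or less, so the martingale is at most $-\kappa/2$. Hence $\Pr(E_1)\le8r\delta^2/\kappa^2\le r$.

For $E_2$, let $U$ be the set of $s\in[0,r]$ for which the path $(Z_{s+t})_{t\ge0}$ satisfies $E_2$. If $s\in U$, then $U\cap[s,r]$ has measure at most $2\theta$, because $Z\in\Gamma$ on $U$. So $U$ has measure at most $2\theta$. By stationarity its expected measure is $r\Pr(E_2)$.

Therefore $\Pr(E)\le j(r+2\theta/r)=3/j$. ∎

**Lemma 6.** *Let $N$ be large and $j\ge j_0$. Fix a time $i$, and let $A$ be a set of density at least $3/4$ determined by $Z$ up to time $i$. Except with probability at most $j^{-14}+100\zeta$, the solution from $\mathbf 1_A$ at time $i$ satisfies*
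$$u_{i+j}\ge e^{-j^{12}}\quad\text{on a set of density at least }3/4. \tag{7}$$

*Proof.* Shift time so that $i=0$. Alternate between waiting until $Z\in H$ and running a trial. A wait may have length zero.

We group these periods into *cycles*. Each cycle starts with a set $A'$ of density at least $3/4$, the first being $A$. It has its own solution $u'$ from $\mathbf 1_{A'}$, with transform $g$. A trial *succeeds* if it is complete and $\operatorname{Var}(\phi_Zg)\le5\delta$ at some moment during it. The cycle finishes at the end of its first successful trial, and $\{u'\ge e^{-\Lambda}\}$ then starts the next cycle. We abort if the first 20 trials of a cycle all fail. No cycle is started after time $j$.

*Loss during a cycle.* By Lemmas 4(b) and 5, a wait within $[0,j]$ lowers $\langle g\rangle$ by at most
$$2(\delta+3/j)+1/j+1/N\le\kappa.$$
A trial lowers it by at most $\kappa+1/N$. Thus, up to time $j$ and before any abort,
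$$\langle g\rangle\ge |A'|/N-60\kappa. \tag{8}$$

*Recovery at the end of a cycle.* Consider a cycle that finishes by time $j$, and a moment of its last trial at which $\operatorname{Var}(\phi_Zg)\le5\delta$. By (5) and (8), $\langle\phi_Zg\rangle\ge1/2$. Chebyshev's inequality gives $g\ge1/4$ on a set $B$ of density at least $1-80\delta\ge1-\kappa$. On $B$ we have $u'\ge2e^{-\Lambda}$.

The solution from $\mathbf 1_B$ at that moment has average at least $1-3\kappa$ when the trial ends. It is then at least $1/2$ on a set of density at least $1-6\kappa$. So the next cycle starts with a set of density at least $1-6\kappa$, and the construction can continue.

*Probability of an abort.* Given the past, a trial is incomplete with probability at most $1/j$. Let $p$ be the conditional probability that it is complete but unsuccessful. Optional stopping in Lemma 4(c) gives $\Lambda\delta\theta p\le1+\delta$, so $p\le2/(\delta j^2)\le1/j$.

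A finished cycle lasts at least $\theta$, so at most $j^5+1$ cycles start. An abort therefore has probability at most $(j^5+1)(2/j)^{20}$.

*Probability that no cycle finishes.* Suppose that by time $j$ there is neither an abort nor a finished cycle. Then $[0,j]$ is covered by at most 20 waits and 20 trials, and one wait occupies more than $j/25$ of it. So $Z$ avoids $H$ on one of the 50 equal subintervals of $[0,j]$.

By Lemma 5, $H$ has density at least $1/2$. Any $[0,1]$-valued $f$ vanishing on $H$ therefore satisfies $\|f\|^2\le2\operatorname{Var}f\le2\mathcal D(f)+2\zeta$. By Lemma 2, this case has probability at most $50(e^{-j/100}+2\zeta)$.

*The remaining case.* The two exceptional probabilities sum to at most $j^{-14}+100\zeta$. Outside them, the cycle in progress at time $j$ is not the first, so (8) gives $\langle g\rangle\ge1-66\kappa$. Hence $g\ge1/2$, and so $u'\ge e^{-\Lambda}$, on a set of density at least $1-132\kappa\ge3/4$. Applying linearity and monotonicity through all the cycles gives $u_j\ge e^{-\Lambda(j^5+1)}\ge e^{-j^{12}}$ on this set. ∎

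*Proof of Theorem 3.* Let $j_1=\lceil\log N\rceil$. For large $N$ we have $j_1\ge j_0$ and $100\zeta\le j_1^{-14}$.

Given a set $A_i$ at an integer time $i$, let $J_i$ be the least $j\in[j_0,j_1]$ for which (7) holds with $A=A_i$. Put $J_i=j_1+1$ if there is none.

We choose the sets by dividing time into blocks. The first block starts at $0$ with $A_0=\mathcal V$. If a block starts at $i$ and $J_i\le j_1$, the next starts at $i+J_i$, with the level set in (7) as its set. At integers where no block starts, put $A_i=\mathcal V$.

Each $A_i$ is determined by the past. So Lemma 6 gives $\Pr(J_i>j)\le2j^{-14}$ for $j_0\le j\le j_1$, and hence $\mathbb EJ_i^{12}\le C_1$ for a universal $C_1$.

Take $t=\lfloor\log N/(8C_1)\rfloor$. With probability at least $3/4$,
$$\sum_{0\le i<t}J_i^{12}\le\tfrac12\log N.$$
On this event none of these $J_i$ equals $j_1+1$, so the blocks continue until time $t$ or beyond. Multiplying the bounds (7), and using that $\langle v\rangle$ is nonincreasing, we get $n_t\ge\frac34\sqrt N\ge1$. By Lemma 3, some opinion has not met the marked one by time $t$ with probability at least $3/8$. Thus $CT\ge3t/8$. ∎

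### E. Convergence Speed Analysis

We next show that fast convergence forces (3). The strong opinions do not obey a linear equation, but they nearly do when they are sparse.

**Lemma 7.** *For $N\ge8$, inequality (3) holds for every $R\ge24T/\log N$.*

*Proof.* Let $|h|\le1$ and $\langle h\rangle=0$. We first show that
$$\mu:=\|P_Th\|^2\le20N^{-1/6}. \tag{9}$$
We may assume $\mu\ge N^{-1/6}$. Put $t=2T$ and $\rho=N^{-1/3}$. Independently at each node $x$, cast a vote with the sign of $h(x)$ with probability $\rho|h(x)|$, and abstain otherwise.

Let $\eta_s(x)$ be $\pm1$ if $x$ holds $S^\pm$ at time $s$, and $0$ otherwise. Define
$$h_s=P_{t-s}h,\qquad Y_s=\sum_x\eta_s(x)h_s(x).$$
Then $\mathbb EY_0=\rho N\mu$. The margin $m$ has mean zero, and both $Y_0$ and $m$ have variance at most $N$. Writing $\nabla h_s=h_s(x)-h_s(y)$ for the difference along an edge, we have
$$\int_0^t\sum_{\{x,y\}}w_{xy}(\nabla h_s)^2\,ds=\frac N2\big(\|h\|^2-\|P_th\|^2\big)\le\frac N2. \tag{10}$$

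An activation of $\{x,y\}$ changes $Y$ by $-\operatorname{sign}(\eta(x)-\eta(y))\nabla h_s$. By (10), the martingale part of $Y_t-Y_0$ has variance at most $N/2$.

The time dependence of $h_s$ contributes the drift $\sum_{\{x,y\}}w_{xy}(\eta(x)-\eta(y))\nabla h_s$. This cancels the drift from the jumps, except on edges holding opposite strong opinions. The total drift is therefore at most
$$\sum_{\{x,y\}}w_{xy}\,\mathbf 1\{\eta_s(x)\eta_s(y)=-1\}\,|\nabla h_s|$$
in absolute value.

The expected number of annihilations is at most $\rho N$. Since trajectories are independent of the votes, two given nodes both hold strong opinions with probability at most $\rho^2$. By Cauchy–Schwarz and (10), the expected integral of the absolute drift is at most $(\rho N)^{1/2}(\rho^2N/2)^{1/2}\le\sqrt N$. Altogether,
$$\mathbb E\big[\,|Y_t-\rho N\mu|+|m|\,\big]\le4\sqrt N.$$
After convergence, $|Y_t|\le|m|$. Markov's inequality thus bounds the probability of convergence by time $t$ by $4N^{-1/6}/\mu$.

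On the other hand, $\sum_x\rho|h(x)|\ge\rho N\mu\ge1$. So $m$ is odd with probability
$$\frac12\Big(1-\prod_x(1-2\rho|h(x)|)\Big)\ge\frac{1-e^{-2}}2>\frac25.$$
From such an initial state, the algorithm converges by time $2T$ with probability at least $1/2$. Hence $1/5\le4N^{-1/6}/\mu$, which is (9).

Now take $h=f-\langle f\rangle$ and expand it in eigenfunctions of $-L$. The part with eigenvalues at most $1/R$ has squared norm at most $e^{2T/R}\mu\le\zeta$. The rest has squared norm at most $R\mathcal D(f)$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2. By (1) and Lemma 1(b), $\max\psi_{2T}\le1/2$, so $Q\le2T\lceil\log_28N\rceil$. We may therefore assume that $N$ is large.

*Step 1: most pairs of walks meet in time $O(T)$.* Put $K=\max(24,2/c_0)$ and $R=KT/\log N$. Then (3) holds by Lemma 7. If (4) also held, Theorem 3 would give $CT\ge2T$, contradicting (1). Hence
$$\delta^2<\mathbb Ee^{-\tau/R}=\min_F\big\{R\mathcal D_2(F)+\|1-F\|^2\big\}.$$
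The minimum is over functions vanishing on the diagonal, and it is attained at $F(x,y)=1-\mathbb E_{x,y}e^{-\tau/R}$.

Let $f:\mathcal V^2\to[0,1]$ be nonzero and vanish on the diagonal. Taking $F=f/\langle f\rangle$ gives $\delta^2\langle f\rangle^2\le R\mathcal D_2(f)+\operatorname{Var}f$. Applying (3) in each coordinate gives $\operatorname{Var}f\le R\mathcal D_2(f)+2\zeta$. Together these yield
$$\|f\|^2\le K'\big(R\mathcal D_2(f)+\zeta\big),\qquad K'=3\delta^{-2}.$$
Put $t=K'KT$. By Lemma 2 and Lemma 1(a),
$$\psi(t)\le N^{-1}+K'\zeta\le N^{-1/13},\qquad d(t)\le2N^{-1/13}. \tag{11}$$

*Step 2: the exceptional starting nodes also mix in time $O(T)$.* The process $d_{2t-s}(Z_s)$, $0\le s\le t$, is the $\ell^1$ norm of a martingale and has final mean $d(t)$. By Doob's inequality, with probability at least $1/2$ it never exceeds $2d(t)$.

Fix such a path $Z$. Stop an independent walk from $x$ when it meets $Z$, or at time $t$ if it has not done so. The strong Markov property gives
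$$d_{2t}(x)\le2d(t)+2\Pr\nolimits_x(\text{the walk avoids }Z\text{ during }[0,t]).$$
Thus $n_t\ge b/2$, where $b=\sum_x(d_{2t}(x)-2d(t))_+$. By Lemma 3 and Markov's inequality,
$$\frac12\cdot\frac b{2+b}\le\frac{CT}t\le10^{-4},$$
so $b\le10^{-3}$.

For any $s\ge0$ we have $d_{s+2t}(x)\le\sum_y|p_s(x,y)-1/N|\,d_{2t}(y)$. Summing over $x$ and using symmetry,
$$Nd(s+2t)\le\sum_yd_s(y)d_{2t}(y)\le2d(t)\cdot Nd(s)+2b.$$
By (11), $2d(t)\le N^{-1/14}\le1/2$. After 28 iterations, the time $t'=56t$ satisfies
$$Nd(t')\le2/N+4b\le1/32.$$

*Step 3: reaching the quantile.* Since $\psi(t')\le N^{-1/13}\le1/2$, applying Lemma 1(c) 26 times gives
$$\psi(52t')\le N^{-2}+2d(t')\le\frac1{8N}.$$
Therefore $Q\le52t'=O(T)$.

Finally, let $T'\le T$ be the worst-case expected time when abstainers receive random weak opinions. The last opinion met by a lone $S^+$ is initially negative with probability $1/2$, so $CT\le2T'$. The proof of Lemma 7 allows any choice of weak opinions. The whole lower bound therefore holds with $2T'$ in place of $T$. ∎

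### F. Spectral Form and Optimal Rates

Let $t_{\rm rel}$ be the inverse spectral gap of the walk, and let $\bar M=\mathbb E\tau$ for independent uniform starts. Let $\lambda$ be the minimum of $\mathcal D_2(f)/\|f\|^2$ over nonzero $f$ vanishing on the diagonal. Then $\psi(t)\le e^{-\lambda t}$, so
$$Q\le\lambda^{-1}\log(8N). \tag{12}$$
We also have
$$\max(t_{\rm rel},\bar M)\le\lambda^{-1}\le t_{\rm rel}+\bar M. \tag{13}$$
The left inequality follows from $d(t)/2\le\psi(t)\le e^{-\lambda t}$. The right one is the argument of Aldous and Brown [15]. A minimizer with $\|f\|=1$ has $\operatorname{Var}f\le\lambda t_{\rm rel}$, so
$$\psi(t)\ge\langle f\rangle^2e^{-\lambda t}\ge(1-\lambda t_{\rm rel})e^{-\lambda t}, \tag{14}$$
and we integrate over $t$.

**Lemma 8.** *Let $w$ be rates on the edges of $\mathcal G$, with total $N$ and connected spanning support. Then $Q(w)\ge c\log N/\lambda(w+w^\circ)$ for a universal $c>0$.*

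*Proof.* Until the last paragraph, all quantities refer to the rates $w+w^\circ$, viewed also as conductances.

The effective resistance from $z\in A\subsetneq\mathcal V$ to $\mathcal V\setminus A$ is at most $5|A|$. To see this, take a shortest path $z=x_0,\dots,x_\ell$ to $\mathcal V\setminus A$. All neighbors of $x_0,\dots,x_{\ell-2}$ lie in $A$, and each is adjacent to at most three nodes of the path, as in [4]. So the first $\ell-1$ edges have total resistance at most $\sum_{i\le\ell-2}\deg x_i\le3|A|$. The edges from $x_{\ell-1}$ out of $A$ have total conductance at least
$$\frac{\max(1,\deg x_{\ell-1}-|A|)}{\deg x_{\ell-1}}\ge\frac1{2|A|}.$$

Fix $x$, and let $a=\max_yp_N(x,y)$. The set $A=\{y:p_N(x,y)>a/2\}$ has at most $2/a$ nodes. If $A=\mathcal V$, then $a\le2/N$. Otherwise, the resistance bound and the convexity of $t\mapsto p_t(x,x)$ give
$$\frac{a^2}4\le\frac{10}a\,N\mathcal D(p_N(x,\cdot))=-\frac{10}a\,\partial_tp_t(x,x)\Big|_{t=2N}\le\frac{10}a\cdot\frac aN.$$
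In both cases $a\le7/\sqrt N$.

Testing with the indicator of the off-diagonal pairs gives $\lambda\le8/(N-1)\le16/N$. Let $f$ be $\lim_{t\to\infty}e^{\lambda t}\psi_t(\cdot,\cdot)$, scaled to have maximum 1. It is a nonnegative minimizer in the definition of $\lambda$. By Lemma 1(a), $\langle f(x,\cdot)\rangle\ge1/2$ for some $x$. Since $f\le e^{\lambda N}e^{NL_2}f$, Jensen's inequality gives
$$\frac14\le e^{32}\sum_yp_N(x,y)\langle f(y,\cdot)^2\rangle\le7e^{32}\sqrt N\,\|f\|^2.$$

Under the rates $w$, the energy of $f$ is at most $\lambda\|f\|^2$. Let $P_t^*$ be the semigroup of two walks with rates $w$, killed on meeting. Jensen's inequality in its spectral expansion gives
$$\psi^w(t)\ge\langle fP_t^*f\rangle\ge\|f\|^2e^{-\lambda t}.$$
Hence $\lambda Q(w)\ge\frac12\log N-O(1)$. For bounded $N$, (2) gives $\lambda Q(w)\ge\lambda(w)Q(w)\ge\log8$. ∎

**Corollary 1.** *With node-clock rates and abstentions allowed, every connected graph satisfies*
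$$T=\Theta(\lambda^{-1}\log N)=\Theta\big((t_{\rm rel}+\bar M)\log N\big).$$
*In particular, every graph needs $\Omega(N^2\log N)$ expected ticks from its worst initial state.*

*Proof.* Combine Theorem 1, (12), (13) and Lemma 8 with $w=w^\circ$. The last claim uses $\lambda(w^\circ)\le4/(N-1)$. ∎

The term $\bar M$ is an electrical quantity. Ground the diagonal of the Cartesian product of the network with itself, and inject a unit current spread evenly over all nodes. The dissipated power is $\bar M/N^2$.

**Corollary 2.** *Fix a connected graph, and let $\lambda^*$ be the maximum of $\lambda(w)$ over nonnegative edge rates with total $N$. With abstentions allowed, the best value of $T$ over these rates is $\Theta(\log N/\lambda^*)$, and any maximizer achieves this order.*

*Proof.* The upper bound follows from (12). The lower bound follows from Lemma 8, because $\lambda(w+w^\circ)\le2\lambda^*$. ∎

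Since $\lambda(w)$ is the least eigenvalue of a symmetric matrix of order $N^2-N$ that is linear in $w$, maximizing it is a semidefinite program.

**Corollary 3.** *For arbitrary rates with $\lambda t_{\rm rel}\le\delta^2/2$, we have $CT=\Theta(\lambda^{-1}\log N)$.*

*Proof.* Take $R=\delta^2/(2\lambda)\ge t_{\rm rel}$, so that (3) holds. By (14), $\mathbb Ee^{-\tau/R}\le\lambda t_{\rm rel}+\lambda R\le\delta^2$. Theorem 3 gives the lower bound for large $N$. For bounded $N$, use $CT\ge\max_{x,y}\mathbb E_{x,y}\tau\ge1/\lambda$. Theorem 2 and (12) give the upper bound. ∎

Some hypothesis is needed in Corollary 3. On a path with node-clock rates, $CT$ is at most the cover time $O(N^2)$, while $1/\lambda\ge t_{\rm rel}=\Omega(N^2)$.

## IV. Examples

The times below are worst-case times in the sense of Definition 1. All examples but the last use node-clock rates.

### A. Star Networks and Erdős–Rényi Random Graphs

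A function vanishing on the diagonal has $\operatorname{Var}f\ge\|f\|^2/N$, so $\lambda\ge1/(Nt_{\rm rel})$. Every family with $t_{\rm rel}=O(1)$ therefore takes $\Theta(N^2\log N)$ ticks.

This includes the star. It also includes, with high probability, the Erdős–Rényi graph with $p=5\log N/N$, whose degrees are all of order $\log N$ and whose normalized spectral gap is of order 1 [16]. The simulations in [3], in which all nodes vote, show the same order on both families.

### B. Tori

On a torus, the difference of two walks is a walk at double speed. The eigentime identity [17] gives $\bar M=\frac12\sum_i\gamma_i^{-1}$, where the $\gamma_i$ are the nonzero eigenvalues of $-L$. The number of ticks is therefore $\Theta(N^3\log N)$ on the cycle, $\Theta(N^2\log^2N)$ on the square torus, and $\Theta(N^2\log N)$ in each fixed dimension from three on.

### C. Networks on Which the Earlier Bounds Are Not Tight

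Attach a path of length $\lfloor\sqrt N\rfloor$ to a clique. Walks mix in time $O(N)$, spend most of their time in the clique, and meet there at a rate of order $1/N$. Hence $T=\Theta(N\log N)$. The hitting time of the far end is $\Theta(N^{3/2})$, so bounds of the form "hitting time times $\log N$" are too large by a factor of order $\sqrt N$.

Next, join one extra node to a clique with unit rates, by a single edge of rate $1/\log N$. Then $\mathcal M=\Theta(\log N)$. During $[0,\log N]$, two stationary walks visit the extra node with probability $O(1/N)$, and inside the clique they meet at rate 2. So $\psi(\log N)=O(1/N)$ and $T=\Theta(\log N)$. Here the bound $O(\mathcal M\log N)$ is too large by the full factor $\log N$.

## V. Conclusions

With abstentions allowed, the worst-case expected convergence time of the four-state algorithm is determined up to universal constants by two independent random walks. This holds on every connected network and for all edge rates. It reduces the analysis of a chain with $4^N$ states to a matrix of order $N^2-N$, and reduces the choice of near-optimal rates to a semidefinite program. We have made no attempt to optimize the constants.

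Whether the same lower bound holds on every network when $N$ is odd and all nodes must vote remains open. Our proof starts from states with few strong opinions, and extending it would require control of the weak opinions left when the last minority vote is annihilated.
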